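# Limits of Two-Sided Quantization in Model-Parallel ADMM for Graph-Augmented MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pdADMM-G-Q algorithm trains the layers of a Graph-Augmented Multi-Layer Perceptron (GA-MLP) in parallel. Its convergence theory covers quantization of the layer inputs only, whereas its reported communication saving of up to 45% comes from a variant that also quantizes the layer outputs. We show that the theory cannot be extended to this two-sided variant. Let $\nu$ be the relaxation weight, $\rho$ the penalty and $\tau$ the proximal damping. For all $\tau\ge\rho\ge\nu$ and every sufficiently large uniform alphabet, we construct a two-layer ReLU instance with weighted squared loss on which the algorithm oscillates forever across more than half of the positive levels. Eight-bit alphabets suffice when $\rho\ge32\nu$ and $\tau\le1.3\rho$. We then change two of the updates and determine the damping threshold of the repaired algorithm, for ReLU and $\rho\ge\nu$, up to an additive $O(\nu)$. If $\tau\ge3\rho+7\nu$, then at any depth, with a convex loss bounded below and a consistent initialization, the quantized inputs freeze and $k$ iterations need only $o(\sqrt k)$ transmitted symbols. If $\rho\le\tau\le3\rho-140\nu$, oscillating instances exist for large alphabets.

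## I. Introduction

GA-MLP models augment node features by graph operators and then apply a node-wise network. Wang et al. [1] train them by the Alternating Direction Method of Multipliers (ADMM). Each layer receives its own input $p_l$ and output $q_l$, and the constraints $p_{l+1}=q_l$ are enforced by multipliers. Their pdADMM-G-Q algorithm rounds $p$ to a finite alphabet. It is shown to converge once the penalty exceeds a threshold that depends only on $\nu$ and the Lipschitz constant of the activation.

That analysis leaves $q$ in full precision, so only one direction of each link is compressed. The appendix of [1] also defines a variant that rounds $q$, and this variant produces the largest savings in the experiments. It comes with no guarantee. One might expect a larger penalty, shorter steps or more bits to supply one.

In this paper we show that they do not, and we determine how much damping a repair needs. Our contributions are as follows.

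- For all $\tau\ge\rho\ge\nu$, the two-sided algorithm has oscillating ReLU instances on every sufficiently large uniform alphabet (Theorem 1). The oscillation does not shrink as the alphabet is refined. Its cause is the clipping of $q$.
- Rounding alone causes a second kind of oscillation when $\tau\le3\rho-140\nu$ and the alphabet is large. It already occurs on 8-bit alphabets when $\rho\ge32\nu$ and $\tau\le1.3\rho$ (Theorem 2).
- We give a repaired algorithm that still exchanges only quantized values. For $S$-Lipschitz activations, a convex loss bounded below, a consistent initialization and $\rho\ge\nu$, its inputs freeze when $\tau\ge3\rho+(2S^2+5)\nu$ (Theorem 3). Theorem 2 also applies to it, so the factor 3 is optimal.

The negative results are worst-case statements. The instances depend on the parameters and use large graphs, real-valued labels and a chosen initial point. They exclude any guarantee that, like the one in [1], is uniform over data, initial points and alphabets. They do not contradict the experiments in [1].

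Section II reviews related work. Section III states the algorithms, Section IV presents the results with proof sketches, and Section V concludes. Full proofs are in the Appendix.

## II. Related Work

**Quantized ADMM.** The closest results are [1] and the ADMM-Q analysis of Huang et al. [2], which introduced quantized stationary points. Both keep the last block continuous and use its optimality condition to control the multiplier. Zhu and Chen [3] show that consensus ADMM with rounded messages converges or cycles, with a consensus error proportional to the resolution. Their problem is convex and their quantizer does not clip.

**Nonconvex ADMM.** Themelis and Patrinos [4] give tight penalty bounds when one block is smooth. For two nonsmooth blocks, Lin et al. [5] prove convergence under a subtransversality condition with a problem-dependent penalty, and give examples of failure without their hypotheses. Xie et al. [6] exhibit a two-cycle for a box-constrained problem. Neither analysis covers the iteration studied here, in which both blocks have the same finite domain and the objective is a network-training objective.

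**Borrowed ideas.** The mechanism of Theorem 1 is a form of integrator windup [7]. The mechanism of Theorem 2 is the classical oscillator made of an integrator and a relay with hysteresis. Sending changes of activations instead of their values is the idea of AQ-SGD [8]. The work here lies in realizing the two mechanisms inside a ReLU network and in the matching descent estimate.

## III. The Two-Sided Algorithm

### A. Problem Formulation

Let $p_1=X$ be the augmented features, with one column per node. As in the experiments of [1], $X$ stacks the products of the node features with $I,\tilde A,\dots,\tilde A^{K-1}$, where $\tilde A$ is the renormalized adjacency matrix and $K\ge1$ is arbitrary. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The alphabet is
$$\Delta=\delta\cdot\{n_-,n_-+1,\dots,n\},\qquad -n-1\le n_-\le1 .$$
This includes signed and unsigned integer formats. We call an element of $\Delta$ a *code*.

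**Problem 1** ([1, Problem 3]). Minimize
$$F=R(z_L;y)+\frac\nu2\sum_{l=1}^L\|z_l-W_lp_l-b_l\mathbf 1^T\|^2+\frac\nu2\sum_{l=1}^{L-1}\|q_l-f_l(z_l)\|^2$$
subject to $p_{l+1}=q_l$, with all entries of $p_2,\dots,p_L$ in $\Delta$.

Let $\Phi(p,W,b,z)$ denote $F$ evaluated at $q_l=p_{l+1}$.

### B. Two-Sided Quantization

Let $Q$ round each entry to a nearest code, with a fixed rule for ties. Put $g_l=\nu W_l^T(W_lp_l+b_l\mathbf 1^T-z_l)$. An iteration of the *two-sided algorithm* [1, Appendices A and B] begins with
$$p_l^{k+1}=Q\Big(p_l^k-\frac{g_l^k+u_{l-1}^k+\rho(p_l^k-q_{l-1}^k)}{\tau+\nu\|W_l^k\|_2^2}\Big),\qquad l\ge2. \tag{1}$$
Next, $W_l$ takes a gradient step on $F$ of length $1/\theta_l^{k+1}$, where $\theta_l^{k+1}\ge\nu\|p_l^{k+1}\|_2^2$ is positive. Then $b_l$ and $z_L$ minimize $F$ exactly, in this order. For $l<L$,
$$z_l^{k+1}\in\arg\min_z\ \|z-W_l^{k+1}p_l^{k+1}-b_l^{k+1}\mathbf 1^T\|^2+\|q_l^k-f_l(z)\|^2+\|z-z_l^k\|^2, \tag{2}$$
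$$q_l^{k+1}=Q\Big(\frac{\rho p_{l+1}^{k+1}+u_l^k+\nu f_l(z_l^{k+1})}{\rho+\nu}\Big), \tag{3}$$
$$u_l^{k+1}=u_l^k+\rho(p_{l+1}^{k+1}-q_l^{k+1}). \tag{4}$$

Every damping $\tau\ge\rho$ satisfies the majorization rule that [1] imposes on (1). If $\tau=\rho$ and the hidden layer has one neuron, then (1) solves its subproblem exactly. Deleting $Q$ from (3) gives the algorithm analyzed in [1].

### C. A Repaired Algorithm

The *repaired algorithm* makes two changes.

1. In (3), it rounds to the grid $\delta\mathbb Z$ without clipping.
2. In (2), it uses $p_{l+1}^{k+1}$ in place of $q_l^k$.

The second change needs no extra message, since layer $l$ receives $p_{l+1}^{k+1}$ for (3) anyway. After initialization, the two ends of a link can track $p$, $q$ and $u$ from the integer arrays $(p^{k+1}-p^k)/\delta$ and $(p^{k+1}-q^{k+1})/\delta$. We count an entry of absolute value $j$ as $j$ *symbols*, each consisting of a position and a sign.

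## IV. Convergence Analysis

We suppress layer indices where possible, and write $a=f(z)$ and $e=p-q$.

**Definition 1 (Oscillating Instance).** Fix any $\kappa\ge n\nu$. Consider a two-layer GA-MLP with one hidden ReLU neuron, at most four outputs, loss $R=\frac\kappa2\|z_2-y\|^2$, and steps $\theta_l=\nu\|p_l\|_2^2$. An *oscillating instance* consists of a graph, features, labels and an initial point with $q^0=p^0$ and $u^0=0$, such that:

- all iterates are bounded;
- $p^k\ne q^k$ for infinitely many $k$;
- some entry of $p^k$ has $\limsup-\liminf>n\delta/2$.

Assumption 1 of [1] also asks that $F$ be coercive. No instance with $L\ge2$ satisfies this, since for constant $p_L$ one can trade $W_L$ against $b_L$. Coercivity serves there to bound the objective from below and to bound the iterates. Both bounds hold in an oscillating instance.

The first theorem shows that no tuning restores the guarantee.

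**Theorem 1 (Oscillation for Every Penalty and Damping).** Let $\tau\ge\rho\ge\nu$. There is $n_0=n_0(\rho/\nu,\tau/\nu)$ such that the two-sided algorithm has an oscillating instance whenever $n\ge n_0$.

*Sketch of proof.* A slider moves slowly in the direction set by a latch. Near each end of its range, it makes the input of a group of trigger nodes drop one level below the top code. Their output stays clipped at the top, so the first layer does not see the drop. The multiplier winds up and lifts the input back, and this pulse flips the latch. On the return trip the multiplier unwinds, so the process repeats. See Appendices A and B. ∎

The second theorem gives explicit alphabet sizes and does not rely on clipping $q$.

**Theorem 2 (Oscillation Below Damping $3\rho$).** Let $\tau\ge\rho$, and assume one of the following:

1. $\tau\le3\rho-140\nu$ and $n\ge500\rho/(3\rho-\tau)$;
2. $\rho\ge32\nu$, $\tau\le1.3\rho$ and $n\ge127$.

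Then there is an instance that oscillates under both algorithms. Its initial point is consistent in the sense of (5) below.

*Sketch of proof.* The multiplier of a relay node toggles between $0$ and $-\rho\delta$. Because (1) extrapolates the multiplier, the force on the relay swings by $3\rho\delta$, which overcomes a damping below $3\rho$. The relay drives a slider through the second layer, and the slider switches the relay through the first. See Appendix C. ∎

Case 2 contains the signed and unsigned 8-bit alphabets with exact subproblem solutions. It also contains the ratio $\rho/\nu=100$ used in the convergence experiment of [1].

The last theorem shows that the swing of $3\rho\delta$ is the only obstacle for the repaired algorithm.

**Theorem 3 (Convergence of the Repaired Algorithm).** Let each $f_l$ be entrywise and $S$-Lipschitz. Let $R$ be finite, convex and bounded below. Assume $\rho\ge\nu$ and $\tau\ge3\rho+(2S^2+5)\nu$. Assume that the initial point is *consistent*:
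$$q^0=p^0\ \text{has entries in }\Delta,\qquad \|u^0-\nu(p^0-a^0)\|_\infty\le(\rho+\nu)\delta/2. \tag{5}$$
Put $\mathcal E=\Phi^0-\inf R$. Then the following hold for the repaired algorithm.

1. The increments satisfy
$$\sum_{k\ge0}\Big(\tfrac\nu4\|p^{k+1}-p^k\|^2+\tfrac\nu4\|z^{k+1}-z^k\|^2+\tfrac\nu2\|b^{k+1}-b^k\|^2+\sum_l\tfrac{\theta_l^{k+1}}2\|W_l^{k+1}-W_l^k\|^2\Big)\le\mathcal E .$$
In particular, entries of $p$ change at most $4\mathcal E/(\nu\delta^2)$ times in total, and the smallest of the first $k$ summands is $o(1/k)$.
2. On a fixed instance, the first $k$ iterations use $o(\sqrt k)$ symbols. If $a^k$ converges, then $p^k=q^k$ for all large $k$ and communication stops.
3. If the $\theta_l^k$ are bounded, then every limit point of $(p^k,W^k,b^k,z^k)$ is stationary for $\Phi$ in each of $W$, $b$ and $z$. It is also quantized stationary: $p_l$ is a nearest code array to $p_l-\nabla_{p_l}\Phi/\tau_l^*$, where $\tau_l^*=\tau+3\rho+\nu+\nu\|W_l\|_2^2$.

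*Sketch of proof.* The force used in (1) differs from $\nabla_p\Phi$ by at most $(3\rho+\nu)\delta/2$ per entry, plus a term controlled by the increments. A nonzero move has length at least $\delta$, so the damping absorbs this error. See Appendix D. ∎

Condition (5) holds if $q^0=p^0$ and $u^0$ is $\nu(p^0-a^0)$ rounded to $\rho\delta\mathbb Z$. For ReLU, Theorems 2 and 3 place the threshold that is uniform over alphabets between $3\rho-140\nu$ and $3\rho+7\nu$.

## V. Conclusion

The guarantee for pdADMM-G-Q does not extend to quantization of both inputs and outputs: for every $\tau\ge\rho\ge\nu$, oscillating instances exist on large alphabets. After two changes to the updates, the damping threshold for ReLU is $3\rho+O(\nu)$, and above it the total communication is sublinear in the number of iterations. We have not determined whether the second change is necessary, or whether damping above $3\rho$ suffices for the original algorithm on a fixed small alphabet.

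## References

[1] J. Wang, H. Li, Z. Chai, Y. Wang, Y. Cheng and L. Zhao, "Towards quantized model parallelism for graph-augmented MLPs based on gradient-free ADMM framework," arXiv:2105.09837.

[2] T. Huang, P. Singhania, M. Sanjabi, P. Mitra and M. Razaviyayn, "Alternating direction method of multipliers for quantization," AISTATS, 2021.

[3] S. Zhu and B. Chen, "Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers," arXiv:1502.01053.

[4] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," arXiv:1709.05747.

[5] H. Lin, J. Yang, S. Chen and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172.

[6] X. Xie, L. Yang and Q. Li, "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751.

[7] K. J. Åström and L. Rundqwist, "Integrator windup and how to avoid it," American Control Conference, 1989.

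[8] J. Wang et al., "Fine-tuning language models over slow networks using activation compression with guarantees," arXiv:2206.01299.

## Appendix

By rescaling the variables and the objective, we assume $\nu=\delta=1$. Then $\rho$, $\tau$ and $\kappa$ stand for their ratios to $\nu$.

We use two consequences of (3) and (4). In an entry where (3) does not clip,
$$|u^k-(q^k-a^k)|\le(\rho+1)/2. \tag{6}$$
For the two-sided algorithm with $u^0=0$, every entry satisfies
$$|u^k|\le\max_{j\le k}|q^j-a^j|+(\rho+1)/2. \tag{7}$$
Indeed, $u$ increases only when $q<p$. Then $q$ is below the top code, so the upper bound on $u^k$ in (6) holds. Decreases are symmetric.

### A. A Programmable Network

A *design* consists of:

- finitely many groups $i$ of nodes, of sizes $m_i$;
- vectors $x\ne0$, $\bar p$, $\bar a$ and initial codes $p^0$, all indexed by groups;
- a convex quadratic function $E$ of the vector of group codes.

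Put $\Pi h=x\sum_i m_ix_ih_i/\sum_i m_ix_i^2$. Let $h^k=q^k-\bar p$ for the two-sided algorithm and $h^k=p^{k+1}-\bar p$ for the repaired one. At negative times, all codes are taken to have their initial values. Define the time averages
$$(\mathcal Ah)^k=\sum_{j\ge1}2\cdot3^{-j}h^{k-j},\qquad(\mathcal Bh)^k=\sum_{j\ge1}\tfrac12(\tfrac23)^jh^{k-j},\qquad\mathcal C=2\mathcal B-\mathcal A,$$
and $(\mathcal Dh)^k=\sum_{j\ge0}(1-\chi)\chi^jh^{k-j}$. Each has nonnegative weights that sum to one. The mean lags of $\mathcal A$, $\mathcal B$ and $\mathcal C$ are $3/2$, $3$ and $9/2$.

The *positivity condition* at time $k$ requires, for every group $i$,
$$\min_{j<k}(2\bar a-\bar p+\Pi h^j)_i\ge1\quad\text{and}\quad\min_{j<k}(2\bar a-\bar p+\Pi h^j)_i+\min_{j<k}(\bar p+h^j)_i\ge1 .$$

**Lemma 1 (Programmable Network).** Let $n\ge127$, $\kappa\ge n$ and $\tau\ge\rho\ge1$. There is $\chi\in[0,14/n]$ with the following property. For every design and every $\varepsilon>0$, there are data and an initial point as in Definition 1, with one output per group, such that under either algorithm and while positivity holds,
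$$a^k=z_1^k=\bar a+\tfrac12(\mathcal Ah)^k+\tfrac12\Pi(\mathcal Ch)^k\pm\varepsilon, \tag{8}$$
$$p^{k+1}=Q\Big(p^k+\frac{\varphi^k\pm\varepsilon-u^k-\rho e^k}{\tau\pm\varepsilon}\Big),\qquad\varphi_i^k=\frac1{m_i}\big(\mathcal D\,\partial_iE(p)\big)^k . \tag{9}$$
Here $\pm\varepsilon$ denotes an error of absolute value at most $\varepsilon$. Nodes of one group have equal variables. At all other nodes, $p$, $q$ and $u$ are constant and satisfy (5). The sequences $W^k,b^k,z^k$ are bounded.

*Proof.* Add three *anchor* groups of sizes $nN,nN,N$ with codes $1,3,n$. All $O(\cdot)$ terms in this proof refer to $N\to\infty$ and are uniform in time. We assume inductively that the anchors keep their codes and have zero multipliers.

*First layer.* Let $c^*$ equal $2\bar a-\bar p$ on the design groups and $2,2,n$ on the anchors. Let $q^*$ equal $\bar p$ on the design groups and the anchor codes elsewhere. Extend $x$ to the anchors by $-\xi_0,\xi_0,0$, where $\xi_0=O(1/N)$ is chosen so that $\langle x,q^*-c^*\rangle=0$. Let $P$ be the orthogonal projection onto $\mathrm{span}(\mathbf 1,c^*,x)$.

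Let $q=q^*+h$, where $h$ is bounded and vanishes on the anchors. The inner products of $q-c^*$ with $\mathbf 1$ and $c^*$ are $O(1)$, because the first two anchor groups cancel. The components of $\mathbf 1$ and $c^*$ orthogonal to $x$ have bounded entries, and their Gram matrix has both eigenvalues of order $N$. Therefore, entrywise,
$$Pq=c^*+\Pi h+O(1/N), \tag{10}$$
where $\Pi h$ is read as zero on the anchors.

Let the graph be a disjoint union of cliques, one per group. Choose two orthonormal feature rows that span the orthogonal complement of $\mathbf 1$ in the range of $P$. They are constant on cliques, so $\tilde A$ fixes them and $X$ consists of $K$ copies. The $W_1$- and $b_1$-steps then give the affine output $c^{k+1}=Pz_1^k$.

Write $\tilde q^k=q^*+h^k$ for the code array used in (2). In an entry where $c^{k+1}+z_1^k$ and $c^{k+1}+z_1^k+\tilde q^k$ are positive, the unique minimizer in (2) is $(c^{k+1}+z_1^k+\tilde q^k)/3$. Start from $z_1^0=(q^0+Pq^0)/2$, with affine output $Pq^0$. Solving this recursion on the range and on the kernel of $P$ gives
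$$c^{k+1}=(\mathcal BP\tilde q)^k,\qquad z_1^k=\tfrac12(\mathcal A\tilde q)^k+\tfrac12(\mathcal CP\tilde q)^k .$$
By (10) and positivity, the two sign conditions persist. This proves (8). At the anchors $|a-p|\le1/2+O(1/N)$, so (3) returns $q=p$ there.

*Second layer.* Codes are bounded, so we may perturb $E$ slightly and assume that it is strictly convex. Write $\nabla E(p)=\Theta^T(\Theta p+\omega)$ with $\Theta$ square. Give each node $j$ of group $i$ the vector $Y_j$ equal to column $i$ of $\Theta$ divided by $m_i$.

Give the first two anchor groups vectors of size $O(1/N)$, and the third the zero vector, so that $\sum_jY_j=0$ and the anchors contribute $\omega$ to $\sum_jY_jp_j$. This is possible because their codes differ. For a node $j'$ of group $i$ we now have
$$\Big\langle Y_{j'},\sum_jY_jp_j\Big\rangle=\partial_iE(p)/m_i .$$

Take labels $y_j=\varsigma\sqrt N\,Y_j$, with $\varsigma$ chosen below. Put $\lambda=\kappa/(1+\kappa)$, let $\pi^k$ be the mean code, and let $N'$ be the number of nodes. The $z_2$-step gives $z_2=\lambda y+(1-\lambda)(W_2p+b_2\mathbf 1^T)$. Impose this relation and $b_2=-\pi W_2$ initially. The latter persists because the labels sum to zero. The $W_2$-step is then
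$$W_2^{k+1}=\chi_kW_2^k+\frac{\lambda\sum_jy_jp_j^{k+1}}{\|p^{k+1}\|^2},\qquad\chi_k=\frac{(1-\lambda)\langle p^k-\pi^k\mathbf 1,p^{k+1}\rangle+N'\pi^k\pi^{k+1}}{\|p^{k+1}\|^2}.$$

Put $\Sigma=n^2+10n$ and $\chi_0=25n^2/((2n+1)\Sigma)$. Then $\|p\|^2=\Sigma N+O(1)$ and $\chi_k=\chi+O(1/N)$, where
$$\chi=(1-\lambda)(1-\chi_0)+\chi_0\le14/n .$$
Choose $\varsigma^2=(1-\chi)\Sigma/\lambda^2$. Put $w=\lambda\varsigma\sqrt N\,W_2$, and start from $w^0=\sum_jY_jp_j^0$. The recursion is a contraction, so
$$w^k=\Big(\mathcal D\sum_jY_jp_j\Big)^k+O(1/N).$$
Hence $\|W_2\|^2=O(1/N)$, and at node $j$,
$$-g_2=\langle w,Y_j\rangle-\lambda\|W_2\|^2(p_j-\pi)=\langle w,Y_j\rangle+O(1/N).$$
This proves (9). At the anchors this force is $O(1/N)$, so their codes stay fixed and the induction closes. The formulas also show boundedness. ∎

### B. Proof of Theorem 1

**The design.** Put
$$T=\lceil\tau/\rho\rceil+1,\qquad D=2\rho T+2,\qquad A=\tau+\rho+1 .$$
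We will fix a large $\Gamma$, and then a large integer $\mu$, both independent of $n$. The symbols $O(\cdot)$ and $o(\cdot)$ now refer to $n\to\infty$ and are uniform in time. Put $H=\lfloor n/3\rfloor$ and $M=(n-n_-)/2$, so that $H\le M\le4H$. There are four groups.

| Group | Size | Code $p$ | $x$ | $\bar a$ |
|---|---|---|---|---|
| slider | $H$ | $\lfloor n/2\rfloor+\beta$ | $1$ | $\bar p$ |
| latch | $1$ | $(n+n_-)/2+M\ell$ | $0$ | $n+\bar p/2$ |
| triggers $\pm$ | $\mu H^2$ each | $n-d_\pm$ | $\pm D/H$ | $n+D/2-1/4$ |

The reference $\bar p$ is the point $\beta=\ell=d_\pm=0$. Initially $\beta=d_\pm=0$ and $\ell=1$. For the triggers write $q_\pm=n-s_\pm$ and $u_\pm=-\rho U_\pm$. For the slider write $q=\lfloor n/2\rfloor+\hat\beta$. Put $t=\beta/H$ and $\alpha=2\mu D^2/(H+2\mu D^2)$, and define
$$E=\frac{\alpha H}4\beta^2+AH\beta\ell+\Gamma M^2\Big[\frac{\ell^2}2-2\ell(d_+-d_-)\Big]+\mu H^2\sum_\pm\Big[\frac\rho2d_\pm^2+\Big(\frac\tau2-2\rho(1\mp t)\Big)d_\pm\Big].$$

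In the quadratic part of $E/H^2$, the terms free of $\ell$ equal $\mu$ times
$$\tfrac12(1-\alpha)D^2t^2+2\rho t(d_+-d_-)+\tfrac\rho2(d_+^2+d_-^2).$$
This form is uniformly positive definite for large $n$, since $D^2>16\rho$. The coefficient of $\ell^2$ is at least $\Gamma/2$, and the remaining cross terms are bounded independently of $\mu$. So $E$ is convex when $\mu$, and then $n$, is large. We also take $\mu$ so large that
$$\zeta:=2\Gamma M^2/(\mu H^2)\le\rho/(8D).$$

Apply Lemma 1 with $\varepsilon=n^{-3}$. By (7), the numerators in (9) are $O(n)$, so the errors $\varepsilon$ contribute $o(1)$. We argue by induction on time under the hypothesis
$$|t|\le5/4,\qquad\ell=\pm1,\qquad d_\pm,s_\pm\in\{0,1\}. \tag{11}$$
Since $\chi=O(1/n)$, the forces are
$$\begin{aligned}
\varphi_{\rm sl}&=\tfrac\alpha2\beta+A\ell+2\rho\mu(d_+-d_-)+o(1),\\
\varphi_{\rm la}&=\Gamma M(\ell-2d_++2d_-)+AH\beta/M+O(1),\\
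\varphi_\pm&=-\tau/2+2\rho(1\mp t)-\rho d_\pm\pm\zeta\ell+o(1).
\end{aligned}$$
Moreover, $\Pi h=x\psi$ with $\psi=(1-\alpha)(\hat\beta-\mu D(s_+-s_-))$.

**Step 1: the slider.** Put $w=\hat\beta-\mathcal B\hat\beta$. Then
$$(\mathcal B\hat\beta)^{k+1}-(\mathcal B\hat\beta)^k=w^k/3,\qquad\hat\beta^{k+1}-\hat\beta^k=w^{k+1}-\tfrac23w^k .$$
By (8), the slider satisfies
$$q-a=w+\tfrac\alpha2\mathcal C\hat\beta+\tfrac12(1-\alpha)\mu D\,\mathcal C(s_+-s_-)+o(1)=w+O(1). \tag{12}$$

Consider its updates without clipping. By (6), $u^k=w^k+O(1)$, and so $\rho e^k=w^k-w^{k-1}+O(1)$. By (9),
$$\beta^{k+1}-\beta^k=-(2w^k-w^{k-1})/\tau+O(1).$$
Substituting $\beta=\hat\beta+e$ gives
$$(1+1/\rho)w^{k+1}-(2/3+2\gamma_0)w^k+\gamma_0w^{k-1}=O(1),\qquad\gamma_0=1/\rho-1/\tau .$$
The characteristic polynomial equals $1/3+1/\tau>0$ at $1$ and is positive at $-1$. Also $0\le\gamma_0<1+1/\rho$. Hence both roots lie in the open unit disc.

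It follows that $w$, $u$, $e$ and the increments of $\beta$ are $O(1)$. With (11), this shows that the slider is never clipped. It also gives the positivity condition: the values of $2\bar a-\bar p+\Pi h$ are at least $n/12-O(1)$ at the slider, at least $n-O(1)$ at the triggers, and equal to $2n$ at the latch.

Now suppose that $\ell=1$ on an interval $[k_1,k_2)$. Let $J$ be the sum of $d_++d_-+s_++s_-$ over this interval. We have $\frac\alpha2(\beta-\mathcal C\hat\beta)=o(1)$. So (6), (9) and (12) give
$$\tau(\beta^{k+1}-\beta^k)\ge A-\frac{\tau+\rho+1}2-o(1)-w^k-\rho e^k-O\big(d_-^k+(\mathcal Cs_+)^k\big).$$
The first three terms sum to at least $1$. Over the interval,
$$\sum w^k=3(\beta^{k_2}-\beta^{k_1})+O(1),\qquad\sum\rho e^k=O(1),\qquad\sum(\mathcal Cs_+)^k\le J+9/2 .$$
Together with the symmetric case $\ell=-1$, this yields
$$(\tau+3)\,\ell\,(\beta^{k_2}-\beta^{k_1})\ge k_2-k_1-O(1+J). \tag{13}$$

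**Step 2: the latch.** Here $|q-a|\le3n$. By (7), $|u+\rho e|+AH|\beta|/M\le Cn$, where $C$ does not depend on $\Gamma$ or $\mu$. The integer $\ell-2d_++2d_-$ is odd, hence nonzero. Fix $\Gamma$ so large that (9) sends the latch to the corresponding end of the alphabet:
$$\ell^{k+1}=\operatorname{sign}(\ell^k-2d_+^k+2d_-^k). \tag{14}$$

**Step 3: the triggers.** Put $\eta_\pm=a_\pm-n$, and let $\Xi_\pm$ be the numerator in (9). By (8), (9) and Step 1,
$$\eta_\pm=\tfrac D2(1\pm t)-\tfrac14-\tfrac12\mathcal As_\pm+o(1),$$
$$\Xi_\pm=-\tau/2+2\rho(1\mp t)+\rho(U_\pm-s_\pm)\pm\zeta\ell+o(1).$$
For either trigger, (3) and (4) read
$$s^{k+1}=\max\Big\{0,\ \operatorname{round}\frac{\rho(U^k+d^{k+1})-\eta^{k+1}}{\rho+1}\Big\},\qquad U^{k+1}=U^k+d^{k+1}-s^{k+1}. \tag{15}$$
These imply $\rho U^k-\eta^k\le s^k+(\rho+1)/2$. Also, $\eta$ falls by at most $1/2+o(1)$ in one step. Hence, if $s^k\le1$ and $d^{k+1}=0$, the fraction in (15) is at most $5/4+o(1)$, and $s^{k+1}\le1$.

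Call a state a *start* if $\ell=1$, $d_\pm=s_\pm=U_+=0$, $0\le U_-\le T$, and $|\beta|$ is at most the uniform bound on one slider step. The initial state is a start. We follow the run from a start, putting $t^*=1+\zeta/(2\rho)\le1+1/(16D)$.

*Rise.* Consider the period before $d_+$ becomes nonzero. The following statements hold together by induction.

- Since $t\ge-o(1)$, we have $\eta_+>\rho T$. So $s_+=U_+=0$.
- We have $\Xi_-\ge-\tau/2+\rho-\zeta-o(1)>-\tau/2$. So $d_-=0$, and $\ell=1$ by (14).
- Since $t\le t^*+o(1)$, we have $\eta_->-1$. So $U_-=0$ forces $s_-=0$ at the next step. Thus $U_-$ is nonincreasing and nonnegative, and $J\le T$.
- By (13), $t\ge-o(1)$. Also $t\le t^*+o(1)$, because $\Xi_+=-\tau/2+2\rho(t^*-t)+o(1)$ and $t$ moves by $o(1)$ per step.

By (13), the rise ends. It does so at $t=t^*+o(1)$ with $\Xi_+=-\tau/2+o(1)$, so $d_+$ becomes exactly $1$.

During the last $T+2$ steps of the rise, $t\ge1-1/(4D)$, and hence $\eta_-<0$. In these steps (15) decreases $U_-$ whenever $U_-\ge1$, because $\rho/(\rho+1)\ge1/2$. So $U_-=s_-=0$ at the end of the rise.

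*Pulse.* For the next $T+1$ steps, $t=t^*+o(1)$ and $\eta_+>\rho(T+1)$. Thus $s_+=0$. At the $j$th step with $d_+=1$, we have $U_+=j$ and
$$\Xi_+\ge-\tau/2+\rho j-2\zeta-o(1)>-\tau/2+\rho(j-1/2).$$
The code therefore drops no further. It returns to $n$ after at most $T$ steps, since $\rho(T-1/2)>\tau$. The other trigger keeps $d_-=s_-=U_-=0$. By (14), the latch switches to $\ell=-1$ and stays there.

*Fall.* Now $d_+=0$ and $1\le U_+\le T$. While $-o(1)\le t\le t^*+o(1)$, we have
$$\eta_+>\rho T,\qquad\eta_->-1,\qquad\Xi_\pm>-\tau/2 .$$
So neither trigger changes. By (13), $t\le t^*+o(1)$ persists and $\beta$ eventually becomes nonpositive.

At the first such time, the state is a start after the reflection $(\beta,\ell,\pm)\mapsto(-\beta,-\ell,\mp)$. All the estimates above are invariant under this reflection. Hypothesis (11) has been preserved, so the three phases repeat forever.

Every pulse has $p\ne q$, and $\beta$ sweeps a range of length at least $(2-o(1))H>n/2$. Boundedness follows from Lemma 1 and (7). ∎

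### C. Proof of Theorem 2

**The design.** Put $\gamma=\tau/\rho$, $H=\lfloor(n-1)/2\rfloor$ and $G=2H/3$. Choose
$$(A,A',v,\mu)=\begin{cases}\big(5/2,\ 9/10,\ 3,\ \lceil80/(3-\gamma)\rceil\big)&\text{in case 1},\\ \big(1,\ 1/3,\ 1,\ 20\big)&\text{in case 2}.\end{cases}$$
In both cases, direct substitution gives
$$A-A'>\frac\gamma2,\qquad A+A'<v+\frac12,\qquad A'<\frac34A,\qquad\frac{2A(A+A')}{\mu A'}<\frac{3-\gamma}4, \tag{16}$$
$$H>39v,\qquad H\ge3\mu,\qquad\rho\ge6v+5\mu/4 . \tag{17}$$
Let $\alpha\in(0,1/4]$ solve $4\alpha(1-\alpha)G^2=\mu H$. It exists because $H\ge3\mu$, and it satisfies $\alpha\le3\mu/(4H)$. There are two groups.

| Group | Size | Code $p$ | $x$ | $\bar a$ |
|---|---|---|---|---|
| slider | $1$ | $H+1+\beta$ | $1$ | $H+1$ |
| relay | $\mu H$ | $n-\frac12+\frac12\sigma'$ | $\frac1{2(1-\alpha)G}$ | $n-1+\frac{\rho+1}2$ |

The reference $\bar p$ is $\beta=\sigma'=0$. Write $q_{\rm re}=n-\frac12+\frac12\sigma$. Initially $\beta=0$ and $\sigma=\sigma'=-1$. Take
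$$E=\frac{\rho A'}{2H}\Big(\beta-\frac{AH}{A'}\sigma'\Big)^2+\rho\mu H\,\frac{1-\gamma}4\,p_{\rm re}.$$
Apply Lemma 1 with $\varepsilon$ small enough to preserve the strict inequalities below. Note that $\chi<1/8$.

**Invariants.** We prove by induction that
$$\sigma^k=\pm1,\qquad\sigma'^{\,k}=\sigma^{k-1},\qquad u_{\rm re}^k=-\rho(1+\sigma^k)/2,$$
$$u_{\rm sl}^k=e_{\rm sl}^k=0,\qquad|\beta^k-\beta^{k-1}|\le v,\qquad|\beta^k|\le H .$$
Under these invariants, Lemma 1 gives, up to errors $\varepsilon$,
$$\varphi_{\rm sl}=\rho\,\mathcal D\Big(\frac{A'\beta}H-A\sigma'\Big),\qquad\varphi_{\rm re}=\rho\,\frac{1-\gamma}4-\frac{2A}{\mu A'}\,\varphi_{\rm sl},$$
$$a_{\rm sl}-\bar a_{\rm sl}=\tfrac12\mathcal A\beta+\tfrac{1-\alpha}2\,\mathcal C(\beta+\alpha G\sigma),$$
$$4(a_{\rm re}-\bar a_{\rm re})=\mathcal A\sigma+\alpha\,\mathcal C\sigma+\mathcal C\beta/G . \tag{18}$$
For the repaired algorithm, $\beta$ is advanced by one step inside $\mathcal A$ and $\mathcal C$. This only shortens the lags, so the estimates below cover both algorithms. Positivity holds because $(1-\alpha)(H+\alpha G)\le H$ at the slider and $|(\Pi h)_{\rm re}|<1$ at the relay.

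*Relay.* By (16), $\phi=\varphi_{\rm re}/\rho$ lies in a compact subinterval of $(-1/2,\,1-\gamma/2)$. Subtract $n-1$ from the relay's codes, so that $p,q\in\{0,1\}$ and $1$ is the top code. The argument of $Q$ in (9) is $p+(\phi+2q-p)/\gamma$.

If $q=0$, this lies in $(-1/2,1/2)$ for both values of $p$. If $q=1$, it exceeds $1/2$, because $\gamma<3$. Thus $p^{k+1}=q^k$, and $\rho p^{k+1}+u^k=0$.

In these coordinates, (3) rounds $\frac12+(a_{\rm re}-\bar a_{\rm re})/(\rho+1)$. By (18), $|a_{\rm re}-\bar a_{\rm re}|<1$. So no clipping occurs, and $\sigma^k$ is the sign of (18) at time $k$, up to an error $4\varepsilon$. The formula for $u_{\rm re}$ follows from (4).

*Slider.* By (16), its step has length at most $v$. Suppose that $\beta^{k-1}\ge H-2v$. Then
$$(\mathcal C\beta)^{k-1}\ge H-13v/2>5G/4,$$
so $\sigma'^{\,k}=\sigma^{k-1}=1$. Hence $\varphi_{\rm sl}^k/\rho\le A'-(1-2\chi)A<0$, and $\beta^{k+1}\le\beta^k$. If instead $\beta^{k-1}<H-2v$, then $\beta^{k+1}<H$.

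The lower bound is symmetric. So the step stays in $[-H,H]$ even without clipping. Finally, by (17),
$$|a_{\rm sl}-p_{\rm sl}|\le3v+\tfrac\alpha2(H+G)+\varepsilon\le3v+\tfrac58\mu+\varepsilon<(\rho+1)/2 .$$
Thus (3) returns $q=p$, and the induction is complete. This bound, together with (18) at time zero, also verifies (5).

**Oscillation.** Suppose that $\sigma$ were eventually constant. Since $A-A'>\gamma/2$, the slider would eventually move in one direction at every step, contradicting $|\beta|\le H$. So $\sigma$ switches infinitely often, and $p_{\rm re}\ne q_{\rm re}$ at each switch.

At a switch to $+1$ we have $\mathcal A\sigma\le-1/3$. So (18) requires $\mathcal C\beta\ge(1/12-4\varepsilon)G$. A switch to $-1$ requires the opposite bound. Since $\mathcal C\beta$ moves by at most $v$ per step and $G>26v$, consecutive switches are more than four steps apart.

The first four weights of $\mathcal A$ sum to $80/81$, and those of $\mathcal C$ sum to $50/81$. Hence at each switch to $+1$ we have $\mathcal A\sigma\le-79/81$ and $\mathcal C\sigma<0$. This forces $\mathcal C\beta\ge0.97G$. The symmetric bound holds at switches to $-1$. Therefore
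$$\limsup\beta-\liminf\beta\ge1.94G>n/2 .\qquad∎$$

### D. Proof of Theorem 3

Put $r^k=p^k-a^k$ and $\epsilon^k=r^k-e^k-u^k$. By (5) and (6), $|\epsilon^k|\le(\rho+1)/2$ in every entry for all $k\ge0$.

**The force error.** Taking differences and using (4) gives
$$(\rho+1)e^k=r^k-r^{k-1}+e^{k-1}-\epsilon^k+\epsilon^{k-1}.$$
Define $\omega^k=\max\{\rho|e^k|-\rho-1,\,0\}$ entrywise. Then $\omega^0=0$ and
$$(\rho+1)\omega^k\le\rho|r^k-r^{k-1}|+\omega^{k-1}.$$
Divide by $\rho+1$, square using convexity, and sum. With the Lipschitz bound on $f$, we obtain
$$\sum_{j\le k}\|\omega^j\|^2\le\sum_{1\le j\le k}\|r^j-r^{j-1}\|^2\le(1+S^2)\sum_{1\le j\le k}\big(\|p^j-p^{j-1}\|^2+\|z^j-z^{j-1}\|^2\big). \tag{19}$$

The gradient $\nabla_p\Phi$ equals $g+r$, whereas (1) uses $g+u+\rho e$. Since $\rho\ge1$, their difference satisfies, entrywise,
$$|r^k-u^k-\rho e^k|=|\epsilon^k-(\rho-1)e^k|\le(3\rho+1)/2+\omega^k . \tag{20}$$

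**Part 1.** Let $d=p^{k+1}-p^k$. Step (1) is a projection onto a set containing $p^k$, so for each layer
$$\langle g_l+u_{l-1}+\rho e_l,\,d_l\rangle\le-\tfrac12(\tau+\|W_l\|_2^2)\|d_l\|^2,$$
where $e_l=p_l-q_{l-1}$. The Hessian of $\Phi$ in $p_l$ is at most $\|W_l\|_2^2+1$. The entries of $d$ are integers, so $\|d\|_1\le\|d\|^2$. By (20) and Young's inequality, step (1) changes $\Phi$ by at most
$$\Big(\frac{3\rho+1}2+1+S^2-\frac{\tau-1}2\Big)\|d\|^2+\frac{\|\omega^k\|^2}{4(1+S^2)}\le-\frac12\|d\|^2+\frac{\|\omega^k\|^2}{4(1+S^2)} .$$

The remaining primal steps decrease $\Phi$ by at least
$$\sum_l\tfrac12\theta_l^{k+1}\|W_l^{k+1}-W_l^k\|^2+\tfrac12\|b^{k+1}-b^k\|^2+\tfrac12\|z^{k+1}-z^k\|^2 .$$
For the hidden $z_l$, this holds because the repaired step (2) is a proximal step on $\Phi$. For $z_L$, it follows from convexity of $R$.

Summing over $k$ and applying (19) proves the stated inequality. The running minimum of a nonnegative summable sequence is $o(1/k)$.

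**Part 2.** In each entry, $e^k$ is a nearest integer to $\xi/(\rho+1)$, where $\xi=r^k-u^{k-1}$. If $e^k\ge1$, then $\xi\ge(\rho+1)e^k/2$. Together with $\rho\ge1$, this gives $|\xi-\rho e^k|\le\xi-e^k$. The case $e^k\le-1$ is symmetric. Hence, always,
$$|r^k-u^k|\le|r^k-u^{k-1}|-|e^k|. \tag{21}$$
Summing yields
$$\sum_{1\le j\le k}\|e^j\|_1\le\|r^0-u^0\|_1+\sum_{1\le j\le k}\|r^j-r^{j-1}\|_1 .$$
The increments of $r$ are square-summable by Part 1, so the right side is $o(\sqrt k)$. The increments of $p$ use finitely many symbols.

If $a^k$ converges, then $r^k\to r^*$. Once $|r^k-r^*|\le1/4$, inequality (21) shows that each nonzero $e^k$ decreases $|r^*-u|$ by at least $1/2$. Otherwise $u$ is unchanged. So only finitely many $e^k$ are nonzero.

**Part 3.** Once $p$ is constant, $\nabla_{W_l}\Phi$ at iterate $k$ equals $-\theta_l^{k+1}(W_l^{k+1}-W_l^k)$, which tends to zero. At iterate $k+1$, $\nabla_b\Phi$ is minus the sum over nodes of $z^{k+1}-z^k$, which also tends to zero.

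Pass to the limit in the minimizing property of the $z$-step. At a limit point, $z^*$ minimizes $\Phi(p^*,W^*,b^*,\cdot)+\frac12\|\cdot-z^*\|^2$. Hence $0\in\partial_z\Phi$.

Finally, let $\tau_l=\tau+\|W_l\|_2^2$. Since (1) leaves $p$ unchanged, an entry of $g+u+\rho e$ is at least $-\tau_l/2$ wherever the code can increase. It is at most $\tau_l/2$ wherever the code can decrease. By (19), $\omega^k\to0$. So (20) gives the same bounds for $\nabla_{p_l}\Phi$ at the limit point, with $\tau_l+3\rho+1$ in place of $\tau_l$. These bounds are the claimed quantized stationarity. ∎
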